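\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,natbib,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\I{\mathbb{I}}
\def\R{\mathbf{R}}
\def\G{\mathbf{\Gamma}}
\def\g{\bm g}
\def\bP{\overline{\Phi}}
\def\cH{\mathcal{H}}
\def\cN{\mathcal{N}}
\def\cA{\mathcal{A}}
\def\var{\mathrm{Var}}
\def\cov{\mathrm{Cov}}
\def\tr{\mathrm{tr}}
\def\dep{\mathrm{dep}}
\def\hz{\mathrm{hz}}
\def\FDP{\mathrm{FDP}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{Mutual Fund Selection with Asymptotically Exact False Discovery Rate in the Full Range $\log N=o(T)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the selection of funds with positive alpha among $N$ candidates observed over $T$ periods. The false discovery rate bounds of Wang et al.\ (2024) for spatial-sign procedures require $\log N=o(T^{1/5})$ and symmetric sub-exponential innovations. We propose a tail-ratio procedure (SS-TR) that controls the false discovery rate for $\log N=o(T)$ under four moments, and allows skewness when the cross-section is large. Suppose that skilled funds are sparse, a positive fraction of funds has zero alpha, and the number of clear signals dominates the largest eigenvalue of the error correlation matrix. Then the false discovery proportion converges to the nominal level, and the procedure asymptotically matches the best cut-off chosen with knowledge of the true alphas. A factor-adjusted version (FSS-TR) has the same properties under latent factors. No procedure works when $\log N$ is of order $T$, and the Benjamini--Hochberg rule with monotone, symmetric, fund-by-fund $p$-values cannot be exact beyond $\log N\asymp T^{1/2}$.
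\end{abstract}

\section{Introduction}
An investor who screens thousands of funds on a short record will find many impressive track records that are due to luck. Since \cite{barras}, a standard response has been to test the alpha of each fund in a factor model and to control the false discovery rate (FDR), for instance by the BH procedure of \cite{bh}. \cite{lan} and \cite{giglio} extended this approach to latent factors. When skill is rare, BH compares $p$-values with thresholds that are polynomially small in the number $N$ of funds. It therefore relies on tail approximations with small \emph{relative} error, and this limits the size of $N$ for a record of length $T$.

For $t$-statistics, \cite{fhy} showed that normal calibration is accurate when $\log N=o(T^{1/3})$ and bootstrap calibration when $\log N=o(T^{1/2})$. \cite{liushao} proved that BH with normal calibration is asymptotically exact for $\log N=o(T^{1/3})$ under four moments, and that skewness can drive its FDR to one beyond that range. Their regularized bootstrap reaches $\log N=o(T^{1/2})$ under six moments and sparse alternatives.

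To handle heavy-tailed returns, \cite{wang} introduced the spatial-sign procedures SS-BH and FSS-BH. Their two theorems bound the FDR when $\log N=o(T^{1/5})$, the innovations are symmetric and sub-exponential up to a common random scale, and the alpha vector is small. More recently, \cite{zsf} showed that inverse-norm weighting is the most efficient radial weighting and allowed nonvanishing alphas. Their theory covers observable factors and elliptical errors with $\log^{11}(NT)=o(T)$.

We extend both theorems of \cite{wang} to $\log N=o(T)$ under four moments, and show that this range is necessary. An upper bound on the FDR alone could be sought by inflating the threshold through an exponential inequality, at the cost of discoveries. We prove more: the false discovery proportion converges to the nominal level, and the selected list is asymptotically as long as the best list with that proportion.

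This requires a new selection rule, because in this range the $p$-values can be wrong by an unknown, fund-specific and diverging factor. Our main observation is that the factor is almost constant over a window $[q,q/\tau]$ of $p$-values, where $\tau\to0$ slowly. When skill is rare, unskilled funds dominate the upper end of the relevant window. Counting the $p$-values below $q/\tau$ and multiplying by $\tau$ thus estimates the number of false discoveries at $q$, and the unknown factor cancels.

The rule resembles the conditionalization of \cite{zss} and \cite{ellis}, who discard valid $p$-values above a fixed level to gain power. Here the level moves with the threshold, and it serves to repair invalid $p$-values. Learning the null from the cross-section goes back to \cite{efron}, and extrapolation from intermediate order statistics to \cite{weissman}. Our statistic combines inverse-norm weights \citep{flm,zsf}, a median-of-means pilot \citep{ny} and, for latent factors, diversified projections \citep{fanliao}.

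Section \ref{sec2} presents SS-TR and its theory. Section \ref{sec3} treats latent factors. Section \ref{sec4} gives the two impossibility results, and Section \ref{sec5} concludes. All proofs are in the Appendix.

\textsc{Notations.} We write $\ell=\log N$, $\bP=1-\Phi$ for the standard normal tail, $U(\bm x)=\bm x/\|\bm x\|$ for the spatial sign, and $\bm\iota=(1,0,\dots,0)^\top$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. For a set $J$ of periods, $\av{a_t}_J=|J|^{-1}\sum_{t\in J}a_t$. Limits are taken as $N,T\to\infty$, and all laws and parameters may depend on $N$. The positive constants $c,C$ do not depend on $N$ and may change from line to line.

\section{Tail-ratio Fund Selection Procedure}\label{sec2}
The return of fund $i$ in period $t$ follows the linear factor pricing model
\begin{equation}\label{model}
Y_{it}=\alpha_i+\bm\beta_i^\top\bm f_t+\varepsilon_{it},\qquad \varepsilon_{it}=v_td_iX_{it},\qquad \bm X_t=\mathbf A\bm V_t .
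\end{equation}
Here $\bm f_t$ is an observed factor of fixed dimension, $v_t>0$ is an unobserved common scale, $d_i>0$ is unknown, and $\R=\mathbf A\mathbf A^\top$ is an $N\times N$ correlation matrix. Put $\g_t=(1,\bm f_t^\top)^\top$.

We test $H_{0i}:\alpha_i\le0$ against $H_{1i}:\alpha_i>0$. Let $\cA=\{i:\alpha_i>0\}$ and $N_1=|\cA|$. A selected set $\widehat\cA$ has
\[
\FDP=\frac{|\widehat\cA\setminus\cA|}{|\widehat\cA|\vee1},\qquad \mathrm{TDP}=\frac{|\widehat\cA\cap\cA|}{N_1\vee1},\qquad \mathrm{FDR}=\E(\FDP).
\]
The nominal level $\gamma\in(0,1)$ is fixed.

Choose any sequence $\tau$ such that
\begin{equation}\label{tau}
\tau\to0,\qquad \tau\ge\max\{(\ell/T)^{1/8},\ \ell^{-1/2}\}.
\end{equation}
This is possible exactly when $\ell=o(T)$. Set aside two stretches $I_1,I_2$ of $m=\lceil\tau T\rceil$ consecutive periods each, and let $I$ be the remaining stretch, of length $n\sim T$. Let $\psi(x)=\max\{-M,\min(x,M)\}$ with $M=\tau^2(T/\ell)^{1/2}$. Algorithm \ref{alg} computes a one-step estimator of each alpha. In it, $(w_{it})_{i\le N}$ is $\sqrt N$ times a regularized spatial sign of the residual vector.

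\begin{algorithm}
\caption{Weighted spatial-sign statistics}\label{alg}
\begin{algorithmic}[1]
\State Cut $I_1$ into $B=\lceil12\ell\rceil$ consecutive blocks of length $k=\lfloor m/B\rfloor$. In each block, regress $Y_{it}/\|\g_t\|$ on $U(\g_t)$ by least squares. Let $\tilde{\bm\theta}_i$ be the coordinatewise median of the coefficient vectors, and $\tilde d_i^2$ the median of the mean squared residuals.
\State For $t\in I_2\cup I$, set
\[
e_{it}=\frac{Y_{it}-\tilde{\bm\theta}_i^\top\g_t}{\tilde d_i},\qquad \rho_t^2=\frac1N\sum_{j=1}^Ne_{jt}^2+\tau^2\|\g_t\|^2,\qquad w_{it}=\frac{e_{it}}{\rho_t}.
\]
\State Set $\hat s_i^2=\av{\psi(w_{it})^2}_{I_2}$, $\widehat{\mathbf G}=\av{\g_t\g_t^\top/\rho_t^2}_I$ and $\hat{\bm c}=\widehat{\mathbf G}^{-1}\bm\iota$.
\State Return
\[
\hat\alpha_i=\tilde\theta_{i1}+\tilde d_i\Big\langle\frac{\hat{\bm c}^\top\g_t}{\rho_t}\,\psi(w_{it})\Big\rangle_I,\qquad T_i=\frac{\sqrt n\,\hat\alpha_i}{\tilde d_i\hat s_i\hat c_1^{1/2}},\qquad p_i=\bP(T_i).
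\]
\end{algorithmic}
\end{algorithm}

Any least squares solution may be used in Step 1. If a later step is undefined, nothing is selected. With $K(q)=\#\{i:p_i\le q\}$, define
\begin{equation}\label{rule}
\widehat\FDP(q)=\frac{\max\{\tau K(q/\tau),\ N^{1-\sqrt\tau}q\}}{K(q)\vee1}.
\end{equation}
Call $q$ \emph{admissible} if $0<q\le N^{-\sqrt\tau}$ and $\widehat\FDP(q)\le\gamma$. We select fund $i$ if $p_i\le q$ for some admissible $q$, and call this the SS-TR procedure, for ``spatial-sign tail-ratio''. The BH rule would have $Nq$ in the numerator of \eqref{rule}. The second entry of the maximum is a safeguard for the case where nearly all alphas are negative.

We use the following conditions. The last one involves a nonrandom set $\cH\subset\cA$ of clearly skilled funds, specified in the theorem.
\begin{itemize}
\item[(A1)] The process $(v_t,\g_t)_t$ is independent of $(\bm V_t)_t$, and $\sup_t\E(v_t^2+\|\g_t\|^2+\|\g_t\|^4/v_t^4)\le C$. For some $c>0$, $\P\{\lambda_{\min}(\av{U(\g_t)U(\g_t)^\top}_J)<c\}\to0$ for every sequence of stretches $J$ with $|J|\to\infty$.
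\item[(A2)] The $\bm V_t$ are i.i.d. Either $\bm V_t$ has independent coordinates with mean zero, variance one and fourth moments at most $C$, or it is uniform on the sphere of radius $\sqrt N$.
\item[(A3)] $\ell=o(T)$. Either $\bm V_t$ and $-\bm V_t$ have the same law, or $T\|\R\|=O(\tau^2N\ell)$.
\item[(A4)] Either (a) $\|\R\|=o(|\cH|)$; or (b) $\max_{i\ne j}R_{ij}\le\varrho$ and $\|\R\|=O(N^\eta)$, for constants $\varrho\in(0,1)$ and $\eta<(1-\varrho)/(1+\varrho)$.
\end{itemize}
Condition (A1) allows arbitrary serial dependence in $v_t$, and dependence between $v_t$ and the factors. Its last part holds for a stationary ergodic factor that is not confined to an affine hyperplane. The spherical case of (A2) gives elliptical errors. Since $\tau^2\ell\ge1$, (A3) allows skewness whenever $T\|\R\|=O(N)$.

We measure skill by the noncentrality of the generalized least squares statistic of an oracle who observes every $v_t$:
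\begin{equation}\label{nu}
\nu_i=\frac{\alpha_i}{d_i}\Big\{\bm\iota^\top\Big(\sum_{t=1}^T\g_t\g_t^\top/v_t^2\Big)^{-1}\bm\iota\Big\}^{-1/2}.
\end{equation}
Let $\cA^*$ be the largest of the sets $\{i:p_i\le q\}$, $0\le q\le1$, whose true FDP is at most $\gamma$.

\begin{theorem}\label{th1}
Suppose that (A1)--(A4) hold. Suppose also that, for constants $\varpi\in(0,1)$ and $\epsilon_0>0$, we have $|\cH|\to\infty$, $|\cH|\le N^\varpi$ and
\begin{equation}\label{signal}
\P\Big\{\min_{i\in\cH}\nu_i\ge(1+\epsilon_0)\sqrt{2\log(N/|\cH|)}\Big\}\to1 .
\end{equation}
Then SS-TR has the following properties.
\begin{itemize}
\item[(i)] $\FDP\le\gamma+o_p(1)$, so that $\limsup\mathrm{FDR}\le\gamma$. Moreover $|\widehat\cA\cap\cH|/|\cH|\to1$ in probability.
\item[(ii)] If (A4)(a) holds, $N_1\le N^\varpi$ and $\#\{i:\alpha_i=0\}\ge cN$, then $\FDP\to\gamma$ and $|\widehat\cA|/|\cA^*|\to1$ in probability.
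\end{itemize}
\end{theorem}

Part (ii) does not require the skilled funds outside $\cH$ to be separated from zero, so most discoveries may lie close to the threshold. The limit is $\gamma$ even if most funds have negative alpha. The boundary $\sqrt{2\log(N/|\cH|)}$ is the one known for independent Gaussian statistics \citep{acc}. For bounded $\|\R\|$, (A4)(a) is automatic.

The hypotheses of part (i) follow from those of Theorem 1 of \cite{wang}. We read their (C1) as including ergodicity, and their (C2) as independence of $v_t$ and $\bm V_t$. Their (C1)--(C3) then give (A1), (A2) and symmetry. Their (C4) gives $\ell=o(T^{1/5})$ and at most $O(N^\eta)$ nonzero entries in each row of $\R$, hence (A4)(b).

To compare the signal conditions, put $r_t'=v_t\|\bm X_t\|/\sqrt N$ and $a=1/\E(1/r_t')$. Their constants $\varsigma$ and $\omega$ satisfy $1/\varsigma=\omega a^2+(1-\omega)\E(r_t'-a)^2$. Under their conditions $\|\bm X_t\|/\sqrt N\to1$ in probability, with bounded inverse fourth moment. Therefore
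\[
\varsigma\omega^2\le\omega/a^2\le\{1+o(1)\}\,\omega\,\E v_t^{-2},\qquad\text{while}\qquad \nu_i^2=\{1+o_p(1)\}\,T\omega\,\E v_t^{-2}\,\alpha_i^2/d_i^2 .
\]
So their requirement $(T\varsigma)^{1/2}\omega\alpha_i/d_i\ge2\sqrt\ell$ implies \eqref{signal}. Their FDR bound equals $\gamma+o(1)$ because they assume $N_1\le N^\varpi$. Part (i) needs neither that assumption nor their bound on $\|\bm\alpha\|$.

\section{Factor-adjusted Tail-ratio Procedure}\label{sec3}
Omitted factors make $\|\R\|$ of order $N$, which (A4) excludes. We therefore replace the error in \eqref{model} by
\begin{equation}\label{latent}
\varepsilon_{it}=\bm\gamma_i^\top\bm W_t+v_td_iX_{it},\qquad \G=(\bm\gamma_1,\dots,\bm\gamma_N)^\top,
\end{equation}
where $\bm W_t\in\mathbb R^r$ is unobserved.

Reserve a further initial stretch $I_0$ of $m$ periods, and on it regress $\bm Y_t$ on $(1,\bm f_t^\top)$ by least squares. Let $\widetilde{\mathbf B}$ be the matrix of estimated slopes. Let the columns of $\widetilde\G/\sqrt N$ be the $r$ leading right singular vectors of the $m\times N$ residual matrix. Define
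\[
\hat\g_t=(1,\bm f_t^\top,\widehat{\bm W}_t^\top)^\top,\qquad \widehat{\bm W}_t=N^{-1}\widetilde\G^\top(\bm Y_t-\widetilde{\mathbf B}\bm f_t).
\]
The FSS-TR procedure runs Algorithm \ref{alg} with $\hat\g_t$ in place of $\g_t$ and then applies \eqref{rule}. In (A1) and \eqref{nu} we now take $\g_t=(1,\bm f_t^\top,\bm W_t^\top)^\top$, so the oracle also observes the latent factors. We add one condition.
\begin{itemize}
\item[(A5)] The number $r$ is fixed and known, and the $v_t^2$ are uniformly integrable. Moreover $c\le d_i\le C$, $\|\bm\gamma_i\|\le C$, $\lambda_{\min}(\G^\top\G/N)\ge c$, and $T(\|\R\|+\|\bm\alpha\|^2)=O(\tau^2N\ell)$.
\end{itemize}

\begin{theorem}\label{th2}
In model \eqref{latent}, suppose that (A5) and the hypotheses of Theorem \ref{th1} hold. Then statements (i) and (ii) hold for FSS-TR.
\end{theorem}

Any consistent estimator may replace $r$. The proof of Theorem 2 of \cite{wang} uses elliptical errors, bounded $\|\R\|$, $\ell=o(T^{1/5})$, $T\ell=o(N)$ and $T\ell\|\bm\alpha\|^2=O(N)$. These rates imply (A3), (A4)(a) and the rate in (A5). Uniform integrability of $v_t^2$ is an extra regularity condition, also imposed by \cite{zsf}. It follows from finite variance when the law of $v_t$ is fixed.

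\section{Sharpness of the Dimension Range}\label{sec4}
Both limits below appear in the simplest case of \eqref{model}, with no factors, $v_t=1$ and independent funds. We let $N_1=\lfloor N^{1/4}\rfloor$ funds have a common alpha $\alpha_0>0$, which may be arbitrarily large, and let all other alphas be zero. The proofs use a rare large loss, a familiar device in lower bounds for mean estimation \citep{devroye}.

\begin{theorem}\label{th3}
(i) Suppose that $\ell\ge c_0T$ for a constant $c_0>0$. For every selection procedure, there are bounded standardized errors and a placement of the skilled funds, each with $d_i=1$, such that $\mathrm{FDR}\ge\P(\widehat\cA\ne\emptyset)-o(1)$.

(ii) Suppose that $\ell=o(T)$ and $\ell/\sqrt T\to\infty$. Let $p_i=P_T(Y_{i1},\dots,Y_{iT})$, where the restriction of $P_T$ to $\{-1,1\}^T$ is a nonincreasing function of the sum of its arguments. Suppose that BH with these $p$-values has $\FDP\to\gamma$ and $\mathrm{TDP}\to1$ in probability under Rademacher errors. Then $\FDP\to1$ in probability for some error laws satisfying (A2).
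\end{theorem}

Part (i) shows that $\ell=o(T)$ is necessary for Theorem \ref{th1}(i). Part (ii) covers every $p$-value that is a permutation-symmetric, nonincreasing function of the fund's own returns. It explains why \eqref{rule} takes its calibration from the cross-section.

\section{Conclusion}\label{sec5}
Asymptotically exact FDR control among sparse skilled funds does not need accurate $p$-values. It is enough that ratios of null tail probabilities at nearby thresholds be accurate, and this holds throughout $\log N=o(T)$ under four moments.

The results have three limits. They concern the new procedures, and we claim no wider range for SS-BH or FSS-BH themselves. Under (A4)(b) alone we prove control and power, but not exactness. Finally, the tuning constants were chosen for the proofs and would need adjustment for records of ordinary length; we report no numerical study.

\section{Appendix}
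\subsection{Proof of Theorem \ref{th1}}
Let $\mathcal G$ be generated by all $(v_t,\g_t)$ and by the $\bm V_t$ with $t\notin I$. A statement holds \emph{on a likely event} if, for every $\epsilon>0$ and all large $N$, it holds on a $\mathcal G$-event of probability at least $1-\epsilon$, with constants depending on $\epsilon$. It suffices to prove the theorem conditionally on $\mathcal G$, uniformly on such events. Unless stated otherwise, $\P$, $\E$ and $o_p$ are conditional on $\mathcal G$.

Put $\chi_N=\|\R\|/N$. Both cases of (A4) give $\chi_N\le N^{-c}$. By \eqref{tau}, powers of $\ell$ and $1/\tau$ can be absorbed in a factor $N^{-c}$.

To cover Theorem \ref{th2} as well, we let Algorithm \ref{alg} use regressors $\hat\g_t$ such that
\begin{equation}\label{W1}
\begin{gathered}
Y_{it}=\bm\theta_i^\top\hat\g_t+d_iv_t(X_{it}-\bm\phi_i^\top\bm\zeta_t),\\
\hat\g_t=\bar\g_t+v_t\bm\zeta_t,\qquad \bar\g_t=\mathbf J\g_t,\qquad \bm\zeta_t=\mathbf P\bm X_t .
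\end{gathered}
\end{equation}
Here $\bm\theta_i,\bm\phi_i,\mathbf J,\mathbf P$ depend only on the parameters and on the periods in $I_0$, and $\hat\g_t,\bar\g_t$ have first coordinate one. We require that, on a likely event,
\begin{equation}\label{W2}
\begin{gathered}
\|\mathbf J\|+\|\mathbf J^{-1}\|+\max_i\|\bm\phi_i\|+\sqrt N\|\mathbf P\|\le C,\qquad \|\mathbf J^{-1}\bm\iota-\bm\iota\|=o(1),\\
\max_i|\theta_{i1}-\alpha_i|/d_i\le C\tau\sqrt{\ell/T},
\end{gathered}
\end{equation}
and that
\begin{equation}\label{W3}
\text{either }T\chi_N\le C\tau^2\ell,\quad\text{or }\mathbf P=\mathbf 0\text{ and }\bm V_t\text{ is symmetric.}
\end{equation}
In Theorem \ref{th1} these hold with $I_0$ empty, $\mathbf J$ the identity, $\mathbf P=\mathbf 0$ and $\bm\phi_i=\mathbf 0$.

For real random variables $\xi,\xi'$, let $\dep(\xi,\xi')$ be the supremum of $|\cov\{F(\xi),G(\xi')\}|$ over $1$-Lipschitz functions $F,G$. We use three lemmas, which are proved later.

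\begin{lemma}\label{lrep}
On a likely event, there are $\mathcal G$-measurable numbers $\nu_i',b_i$ and independent centered vectors $(u_{it})_{i\le N}$, $t\in I$, such that the following hold uniformly in $i,j$, with $Z_i=\sum_{t\in I}u_{it}$.
\begin{itemize}
\item[(a)] $\nu_i'=\{1+o(1)\}\nu_i$ and $|b_i|\le C\tau\sqrt\ell$.
\item[(b)] $|u_{it}|\le C\tau/\sqrt\ell$ and $\cov(Z_i,Z_j)=R_{ij}+O(\tau)$.
\item[(c)] $\sum_t\dep(u_{it},u_{jt})\le\vartheta_{ij}+\ell^{-4}$, where $\vartheta_{ij}=\vartheta_{ji}\ge0$ and $\sum_j\vartheta_{ij}^4\le C\|\R\|$.
\item[(d)] With probability tending to one, for all $i$ and $0\le x\le2\sqrt\ell$,
\[
\I(Z_i+b_i+\nu_i'\ge x+1/\ell)\le\I(T_i\ge x)\le\I(Z_i+b_i+\nu_i'\ge x-1/\ell).
\]
\end{itemize}
\end{lemma}

\begin{lemma}\label{ltail}
Let $Q_i(y)=\P(Z_i+b_i\ge y)$. Uniformly in $i$ and $y\le4\sqrt\ell$,
\[
Q_i(y)=\bP(y)\exp\{\Psi_i(y)+O(\tau)\},\qquad |\Psi_i(y)|\le C\tau\ell,\qquad |\Psi_i'(y)|\le C\tau\sqrt\ell .
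\]
\end{lemma}

Let $\cN_0(x)$ and $\cN_1(x)$ count the unskilled and the skilled funds with $T_i\ge x$. Let $\mu_0(x)$ and $\mu_1(x)$ be the sums of $Q_i(x-\nu_i')$ over these two groups. Put $\cN=\cN_0+\cN_1$, $\mu=\mu_0+\mu_1$ and $\kappa(x)=N^{1-\sqrt\tau}\,\bP(x)$.

\begin{lemma}\label{lcount}
For $j=0$ under (A4), and also for $j=1$ under (A4)(a),
\[
\sup_{0\le x\le2\sqrt\ell}\frac{|\cN_j(x)-\mu_j(x)|}{\mu_j(x)+\kappa(x)+|\cH|}=o_p(1).
\]
\end{lemma}

We also use that the normal hazard $\hz=-(\log\bP)'$ satisfies $0<\hz'<1$ and $y\le\hz(y)\le y_++1$.

\medskip
Step 1. We show that most of $\cH$ is selected. We may assume that $\epsilon_0\le1/2$. Put $x_0=(1+\epsilon_0/2)\sqrt{2\log(N/|\cH|)}\le1.8\sqrt\ell$ and $q_0=\bP(x_0)$. For $i\in\cH$, Lemma \ref{lrep}(a) gives $\nu_i'+b_i-x_0\ge c\sqrt\ell$. By Chebyshev's inequality and Lemma \ref{lrep}(d), $\mu(x_0)\ge|\cH|/2$, and a fraction $1-o_p(1)$ of $\cH$ has $T_i\ge x_0$.

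We have $N^{-2}\le q_0\le(|\cH|/N)^{1+\epsilon_0}$. So, with probability tending to one, $Nq_0/K(q_0)\le2N^{-c_1}$, where $c_1=\epsilon_0(1-\varpi)$. Let $q_j=q_0\tau^{-j}$, and let $J$ be the last index with $q_J\le N^{-\sqrt\tau}$. Then $J\le2\ell/\log(1/\tau)=o(\ell)$.

Suppose that none of $q_0,\dots,q_J$ is admissible. We claim that
\[
Nq_j/K(q_j)\le2\gamma^{-j}N^{-c_1}=N^{-c_1+o(1)},\qquad 0\le j\le J+1 .
\]
Indeed, if this holds at $j\le J$, the second entry of the maximum in \eqref{rule} is below $\gamma K(q_j)$. Hence $\tau K(q_{j+1})>\gamma K(q_j)$, which gives the claim at $j+1$. As $K\le N$, the claim yields $q_{J+1}\le N^{-c_1+o(1)}$, contrary to the choice of $J$. So some $q\ge q_0$ is admissible, and $|\widehat\cA\cap\cH|/|\cH|\to1$.

Call $x$ admissible if $\bP(x)$ is, and define $x_c$ by $\bP(x_c)=N^{-\sqrt\tau}$. Take an admissible $\hat x$ close enough to the infimum of the admissible points. With probability tending to one,
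\begin{equation}\label{xhat}
\widehat\cA=\{i:T_i\ge\hat x\},\quad x_c\le\hat x\le x_0,\quad \cN(\hat x)\ge|\cH|/2,\quad \hat x-1/\ell\text{ is not admissible}.
\end{equation}

Step 2. We compare nearby thresholds. For $x_c\le x\le2\sqrt\ell$ and $1\le a\le1/\tau$, define $x[a]$ by $\bP(x[a])=a\bP(x)$, so that $\int_{x[a]}^x\hz(y)\,dy=\log a$. Since $\log(1/\tau)=o(\sqrt\tau\ell)$, for large $N$ we have
\[
x[a]\ge\tau^{1/4}\sqrt\ell,\qquad x-x[a]\le\tau^{-1/4}\ell^{-1/2}\log(1/\tau).
\]
Over an interval of this length, $\Psi_i$ changes by $O\{\tau^{3/4}\log(1/\tau)\}=o(1)$. Thus, uniformly when $x-\nu_i'\le4\sqrt\ell$,
\begin{equation}\label{ratio}
\frac{Q_i(x[a]-\nu_i')}{Q_i(x-\nu_i')}=\{1+o(1)\}\exp\Big\{\int_{x[a]}^x\hz(y-\nu_i')\,dy\Big\}.
\end{equation}
For $\nu_i'\le0$ the exponential is at least $a$. Also $Q_i(4\sqrt\ell)\le N^{-7}$. Hence
\begin{equation}\label{R1}
\mu_0(x)\le\{1+o(1)\}\,\mu_0(x[a])/a+N^{-6}.
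\end{equation}

Step 3. We prove the upper bound. Apply \eqref{R1} with $a=1/\tau$, and Lemma \ref{lcount} at $x$ and at $x[1/\tau]$. Since $\tau\kappa(x[1/\tau])=\kappa(x)$, we obtain, uniformly on $[x_c,2\sqrt\ell]$,
\[
\cN_0(x)\le\{1+o_p(1)\}\,\tau\cN(x[1/\tau])+o_p\{\kappa(x)+|\cH|\}.
\]
At $x=\hat x$, both $\tau\cN(\hat x[1/\tau])$ and $\kappa(\hat x)$ are at most $\gamma\cN(\hat x)$, and $|\cH|\le2\cN(\hat x)$. So $\FDP\le\gamma+o_p(1)$. As $\FDP\le1$, part (i) follows.

\medskip
Step 4. We now assume the conditions of (ii) and refine \eqref{R1}. The funds with zero alpha give
\begin{equation}\label{low}
\mu_0(x)\ge cN^{1-C\tau}\,\bP(x),\qquad 0\le x\le2\sqrt\ell .
\end{equation}
In particular $\kappa(x)+N^{-6}=o\{\mu_0(x)\}$.

Funds with $\nu_i'<-\tau^{2/3}\sqrt\ell$ contribute at most $N\bP(x[a])\exp(-\tau^{11/12}\ell+C\tau\ell)$ to $\mu_0(x[a])$. This is $o\{\mu_0(x[a])\}$ by \eqref{low}. For the other unskilled funds, the integral in \eqref{ratio} is at most $\log a+\tau^{5/12}\log(1/\tau)$. Together with \eqref{R1}, this gives
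\begin{equation}\label{R2}
\mu_0(x[a])=\{1+o(1)\}\,a\,\mu_0(x).
\end{equation}

Next put $c_2=(1-\varpi)/6$. By Lemma \ref{ltail} and \eqref{low}, skilled funds with $\nu_i'\le c_2\sqrt\ell$ contribute at most $N^{\varpi+3c_2}\bP(x[a])\le N^{-c_2}\mu_0(x[a])$ to $\mu_1(x[a])$. For the other skilled funds and $x[a]\le y\le x$,
\[
\hz(y-\nu_i')\le(1-c_2/2)y+1\le(1-c_2/3)\hz(y).
\]
Hence \eqref{ratio} gives
\begin{equation}\label{R3}
\mu_1(x[a])\le\{1+o(1)\}\,a^{1-c_2/3}\mu_1(x)+N^{-c_2}\mu_0(x[a]).
\end{equation}

Step 5. We prove exactness. By \eqref{R2} and \eqref{R3}, $\tau\mu(x[1/\tau])=\mu_0(x)+o\{\mu(x)\}$. Lemma \ref{lcount} now shows that
\begin{equation}\label{cons}
\frac{\cN(x)}{\mu(x)}=1+o_p(1),\quad \frac{\cN_0(x)}{\cN(x)}=\frac{\mu_0(x)}{\mu(x)}+o_p(1),\quad \widehat\FDP\{\bP(x)\}=\frac{\mu_0(x)}{\mu(x)}+o_p(1),
\end{equation}
uniformly over $x\in[x_c,2\sqrt\ell]$ with $\mu(x)\ge|\cH|/8$.

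The rest of the argument holds with probability tending to one. By part (i), $\cN(\hat x)\le CN_1$, so $\mu_0(\hat x[2])\le CN^\varpi$. By \eqref{low}, $\mu_0(x_c)\ge N^{1-o(1)}$. Therefore $\hat x-1/\ell>\hat x[2]>x_c$, and \eqref{xhat} forces $\widehat\FDP\{\bP(\hat x-1/\ell)\}>\gamma$. By Lemma \ref{ltail}, a shift of $1/\ell$ changes $\mu_0$ and $\mu$ by factors $1+o(1)$. So \eqref{cons} gives $\FDP\ge\gamma-o_p(1)$, and hence $\FDP\to\gamma$.

\medskip
Step 6. We compare with the oracle. Let $D=\mu_1/\mu_0$ and $D_\gamma=(1-\gamma)/\gamma$, so that $D(\hat x)\to D_\gamma$ in probability. By \eqref{R2} and \eqref{R3},
\begin{equation}\label{odds}
D(x[a])\le\{1+o(1)\}\,a^{-c_2/3}D(x)+N^{-c_2}.
\end{equation}
Fix $a\in(1,2)$, and define $x^+$ by $x^+[a]=\hat x$. Then $x^+\le2\sqrt\ell$, and $\mu(x^+)\ge|\cH|/8$ by \eqref{R2} and \eqref{R3}. By \eqref{odds}, $D(x^+)\ge a^{c_2/3}D_\gamma-o_p(1)$. So the true FDP at $x^+$ is below $\gamma$.

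Any $x\in[x_c,\hat x[a]]$ is reached from $\hat x[a]$ by steps of factor $1/\tau$ and one shorter step. The multiplier in \eqref{odds} is at most $1/2$ for each full step and $1+o(1)$ for the short one. Thus $D(x)\le a^{-c_2/3}D_\gamma+o_p(1)$ uniformly, and the true FDP exceeds $\gamma$ at all these $x$. It also does so for $x<x_c$, where $\cN_0(x)\ge N^{1-o(1)}$ and $\cN_1(x)\le N^\varpi$.

It follows that $\cN(x^+)\le|\cA^*|\le\cN(\hat x[a])$. By \eqref{R2}--\eqref{cons}, $|\cA^*|/|\widehat\cA|$ lies between $1/a-o_p(1)$ and $a+o_p(1)$. Letting $a\downarrow1$ completes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}
It suffices to verify \eqref{W1}--\eqref{W3}, and \eqref{W3} is part of (A5). Probabilities in this subsection are unconditional.

The residual matrix on $I_0$ is $\mathbf E=\mathbf M(\mathbf W\G^\top+\bm\eta)$. Here $\mathbf M$ projects off $(1,\bm f_t^\top)$, $\mathbf W$ has rows $\bm W_t^\top$, and $\bm\eta$ has entries $v_td_iX_{it}$. As $\|\g_t\|\ge1$, (A1) gives $\lambda_{\min}(\av{\g_t\g_t^\top}_{I_0})\ge c$ with probability tending to one. The Schur complement $\mathbf W^\top\mathbf M\mathbf W/m$ obeys the same bound. So the $r$th singular value of $\mathbf M\mathbf W\G^\top$ is at least $c\sqrt{mN}$.

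Separating diagonal and off-diagonal entries, with sums over $I_0$,
\[
\E\{\|\bm\eta\bm\eta^\top\|_F^2\mid(v_t)_t\}\le CN^2\sum_tv_t^4+CN\|\R\|\Big(\sum_tv_t^2\Big)^2=o_p(m^2N^2),
\]
because uniform integrability gives $\max_{t\in I_0}v_t^2=o_p(m)$. Hence $\|\bm\eta\|=o_p(\sqrt{mN})$. For every unit vector $\bm y$ in the column space of $\widetilde\G$, Weyl's inequality now gives
\[
\|\mathbf W\|\,\|\G^\top\bm y\|\ge\|\mathbf E\bm y\|-\|\bm\eta\|\ge c\sqrt{mN}-2\|\bm\eta\|.
\]
Since $\|\mathbf W\|=O_p(\sqrt m)$, the matrix $\mathbf H=\widetilde\G^\top\G/N$ has $\|\mathbf H\|+\|\mathbf H^{-1}\|=O_p(1)$. With $\mathbf B=(\bm\beta_1,\dots,\bm\beta_N)^\top$, least squares gives $\|\widetilde{\mathbf B}-\mathbf B\|_F^2\le C\av{\|\bm\varepsilon_t\|^2}_{I_0}=O_p(N)$.

Now take
\[
\mathbf J=\begin{pmatrix}1&\mathbf 0&\mathbf 0\\ \mathbf 0&\mathbf I&\mathbf 0\\ \widetilde\G^\top\bm\alpha/N&\widetilde\G^\top(\mathbf B-\widetilde{\mathbf B})/N&\mathbf H\end{pmatrix},\qquad
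\mathbf P=\begin{pmatrix}\mathbf 0\\ \mathbf 0\\ \widetilde\G^\top\mathrm{diag}(d_1,\dots,d_N)/N\end{pmatrix},
\]
$\bm\theta_i^\top=(\alpha_i,\bm\beta_i^\top,\bm\gamma_i^\top)\mathbf J^{-1}$ and $\bm\phi_i^\top=(0,\mathbf 0,\bm\gamma_i^\top\mathbf H^{-1})/d_i$. Substitution gives \eqref{W1}, and the bounds above give the first part of \eqref{W2}. The only nonzero block of $\mathbf J^{-1}\bm\iota-\bm\iota$ is $-\mathbf H^{-1}\widetilde\G^\top\bm\alpha/N$, and $\theta_{i1}-\alpha_i$ is its inner product with $\bm\gamma_i$. Its norm is $O_p(\|\bm\alpha\|/\sqrt N)=O_p(\tau\sqrt{\ell/T})$, which gives the rest of \eqref{W2}. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}
(i) Let $F_1$ be the law of $\alpha_0$ plus a Rademacher variable, and let $\pi=\min(c_0,1)/4$. Skilled funds have returns from $F_1$. An unskilled return is drawn from $F_1$ with probability $1-\pi$, and otherwise equals $-\alpha_0(1-\pi)/\pi$. It has mean zero and, after standardization, is bounded by $C/\pi$.

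Place the skilled funds uniformly at random. Let $\mathcal C$ be the set of funds whose returns were all drawn from $F_1$. Since $(1-\pi)^T\ge N^{-1/2}$, we have $|\mathcal C|\ge\sqrt N/2$ with probability tending to one. Given $\mathcal C$ and the data, $\cA$ is a uniform subset of $\mathcal C$ of size $N_1$. Therefore
\[
\P(\widehat\cA\ne\emptyset)-\mathrm{FDR}=\E\frac{|\widehat\cA\cap\cA|}{|\widehat\cA|\vee1}\le\E\frac{N_1}{|\mathcal C|}\to0 .
\]
This holds on average over the placements, and hence for one of them.

(ii) Put $q=2\gamma N_1/\{(1-\gamma)N\}$, and let $\beta$ be the probability that an unskilled fund has $p_i\le q$. Suppose that $N\beta/N_1\to\infty$. Then the binomial number of such funds, divided by $N_1$, diverges in probability. It thus exceeds $Nq/\gamma$, BH selects all these funds, and $\FDP\to1$. So the value $\beta_0$ of $\beta$ under Rademacher errors is $O(N^{-3/4})$.

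On the other hand, under Rademacher errors BH selects $\{1+o_p(1)\}N_1/(1-\gamma)$ funds. All of them have $p_i\le q$, and a fraction $\gamma+o_p(1)$ is unskilled. Markov's inequality gives $N\beta_0\ge cN_1$.

On $\{-1,1\}^T$ the event $\{P_T\le q\}$ has the form $\{S\ge s\}$, where $S$ is the sum of the coordinates. The moderate deviation principle for the binomial law gives $\P(S\ge\sqrt{T\ell})=N^{-1/2+o(1)}$, so $s\ge\sqrt{T\ell}$.

Set $M_0=5\sqrt{T/\ell}$, $\pi=M_0^{-4}$ and $\theta=\pi M_0/(1-\pi)$. Give the errors mass $\pi$ at $-M_0$ and masses $(1-\pi)(1\pm\theta)/2$ at $\pm1$. This law has mean zero, variance $1+o(1)$ and fourth moment at most $2$. On $\{S\ge s\}$ its likelihood ratio to the Rademacher law is, for large $N$,
\[
(1-\pi)^T(1-\theta^2)^{T/2}\Big(\frac{1+\theta}{1-\theta}\Big)^{S/2}\ge\exp(-2\pi T-\theta^2T+\theta s)\ge e^{2\pi T},
\]
since $\theta^2\le\pi$ and $\theta s\ge5\pi T$. As $\pi T=\ell^2/(625T)\to\infty$, this law has $N\beta/N_1\to\infty$. \hfill$\Box$

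\subsection{Proof of Lemma \ref{lrep}}
We need two further lemmas, proved at the end of the Appendix. Put $\bm\delta_i=(\tilde{\bm\theta}_i-\bm\theta_i)/d_i$ and $s_i=d_i/\tilde d_i$.

\begin{lemma}\label{ldep}
Under (A2), $\E X_{it}^4\le C$, $\var(\bm V_t^\top\mathbf S\bm V_t)\le C\tr(\mathbf S^2)$ for symmetric $\mathbf S$, and $\sum_j\dep(X_{it},X_{jt})^4\le C\|\R\|$.
\end{lemma}

\begin{lemma}\label{lpilot}
On a likely event, $c\le s_i\le C$ and $\|\bm\delta_i\|\le C\{\ell/(\tau T)\}^{1/2}\le C\tau^3$ for all $i$.
\end{lemma}

By (A1), on a likely event the averages of $v_t^2$, $\|\g_t\|^2$ and $\|\g_t\|^4/v_t^4$ over each of the stretches are bounded, and $\lambda_{\min}(\av{U(\g_t)U(\g_t)^\top}_I)\ge c$. In Steps 1 and 2 we do not yet condition on the $\bm V_t$ with $t\in I_2$. Note that $M\ge\tau^{-2}$ and $\E\|\bm\zeta_t\|^2\le C\chi_N$.

\medskip
Step 1. We show that the radii concentrate. By \eqref{W1},
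\[
e_{it}=\bar e_{it}-s_iv_t(\bm\phi_i+\bm\delta_i)^\top\bm\zeta_t,\qquad \bar e_{it}=s_i(v_tX_{it}-\bm\delta_i^\top\bar\g_t).
\]
So $\rho_t$ is the norm of the vector $(\bm e_t/\sqrt N,\tau\hat\g_t)=v_t\mathbf F\bm X_t+\bm z_t$, where $\mathbf F$ and $\bm z_t$ are fixed by the conditioning. Here $\|\mathbf F\|\le C/\sqrt N$ and $\tau\|\bar\g_t\|\le\|\bm z_t\|\le C\tau\|\bar\g_t\|$.

The matrix $\bm\Omega=\mathbf F\R\mathbf F^\top$ has $\|\bm\Omega\|\le C\chi_N$ and trace $\sigma^2=N^{-1}\sum_js_j^2+o(1)\asymp1$. Put $\bar\rho_t^2=\E\rho_t^2=\sigma^2v_t^2+\|\bm z_t\|^2$ and $\xi_t=\rho_t^2/\bar\rho_t^2-1$. By Lemma \ref{ldep}, $\var(\rho_t^2)\le Cv_t^4\tr(\bm\Omega^2)+Cv_t^2\|\bm z_t\|^2\|\bm\Omega\|$. Therefore
\begin{equation}\label{rad}
\E\xi_t^2\le C\chi_N,\qquad 0\le\sigma^{-2}-v_t^2/\bar\rho_t^2\le C\tau^2\|\g_t\|^2/v_t^2 .
\end{equation}

Let $\Delta_t=\min(1,|\xi_t|+\|\bm\zeta_t\|)$, so that $\E\Delta_t^4\le\E\Delta_t^2\le C\chi_N$. Let $\bar w_{it}=\bar e_{it}/\bar\rho_t$. It equals $s_i(v_t/\bar\rho_t)X_{it}$ plus a constant of size $O(\tau^2)$, so $\E\bar w_{it}^4\le C$. We have $\rho_t\ge\tau\|\hat\g_t\|\ge\tau$, $\bar\rho_t\ge\tau\|\bar\g_t\|\ge\tau$ and $|1-\rho_t/\bar\rho_t|\le|\xi_t|$. These give
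\begin{equation}\label{pert}
\Big\|\frac{\hat\g_t}{\rho_t}-\frac{\bar\g_t}{\bar\rho_t}\Big\|\le\frac{C\Delta_t}{\tau},\qquad |w_{it}-\bar w_{it}|\le\frac C\tau\big(v_t\|\bm\zeta_t\|+|\bar e_{it}|\Delta_t\big).
\end{equation}
By the Cauchy--Schwarz inequality, $\E(\bar e_{it}^2\Delta_t^2)\le C(v_t^2+\|\g_t\|^2)\chi_N^{1/2}$. Hence
\begin{equation}\label{L2}
\av{\E(w_{it}-\bar w_{it})^2}_J\le N^{-c},\qquad J\in\{I_2,I\}.
\end{equation}

Step 2. We evaluate the normalizations. Since $\E\{\bar w_{it}^2-\psi(\bar w_{it})^2\}\le C/M^2$, \eqref{rad} and \eqref{L2} give $\av{\E\psi(w_{it})^2}_J=s_i^2/\sigma^2+O(\tau^2)$. The summands $\psi(w_{it})^2$ lie in $[0,M^2]$ and have average variance at most $CM^2$. Also $M^2\ell/|J|\le\tau^3$. By Bernstein's inequality and a union bound, with probability tending to one,
\begin{equation}\label{scale}
\av{\psi(w_{it})^2}_J=s_i^2/\sigma^2+O(\tau)\qquad\text{for all }i\text{ and }J\in\{I_2,I\}.
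\end{equation}
We add the case $J=I_2$ to the likely event, and from now on condition on $\mathcal G$. All further averages are over $I$.

Let $\mathbf G_0=\av{\bar\g_t\bar\g_t^\top/v_t^2}$. Its eigenvalues are bounded above. They are also bounded below, because the periods with $v_t>C'$ form a fraction at most $C/C'^2$ and can be discarded from $\av{U(\g_t)U(\g_t)^\top}$. By \eqref{rad} and \eqref{pert},
\[
\E\widehat{\mathbf G}=\av{\bar\g_t\bar\g_t^\top/\bar\rho_t^2}+O(N^{-c})=\mathbf G_0/\sigma^2+O(\tau^2),\qquad \E\|\widehat{\mathbf G}-\E\widehat{\mathbf G}\|_F^2\le\frac{C\chi_N}{\tau^4n}.
\]
So $\bar{\bm c}=(\E\widehat{\mathbf G})^{-1}\bm\iota$ is bounded, and
\begin{equation}\label{cbar}
\bar c_1=\sigma^2\bm\iota^\top\mathbf G_0^{-1}\bm\iota+O(\tau^2)\asymp1,\qquad \sqrt n\,\|\hat{\bm c}-\bar{\bm c}\|=O_p(N^{-c}).
\end{equation}

Step 3. We construct the representation. Put $h_t=\bar{\bm c}^\top\hat\g_t/\rho_t$, $y_{it}=h_t\psi(w_{it})$ and $\omega_i=\hat s_i\bar c_1^{1/2}\asymp1$. Define
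\[
u_{it}=\frac{y_{it}-\E y_{it}}{\omega_i\sqrt n},\qquad \nu_i'=\frac{\sqrt n\,\alpha_i}{\tilde d_i\omega_i},\qquad b_i=\frac{\sqrt n}{\omega_i}\Big\{\frac{\theta_{i1}-\alpha_i}{\tilde d_i}+s_i\delta_{i1}+\av{\E y_{it}}\Big\}.
\]
Then
\[
(\hat c_1/\bar c_1)^{1/2}T_i=Z_i+b_i+\nu_i'+\sqrt n\,(\hat{\bm c}-\bar{\bm c})^\top\av{\hat\g_t\psi(w_{it})/\rho_t}/\omega_i .
\]
By \eqref{scale} and \eqref{cbar}, the last term is $O_p(N^{-c})$ uniformly in $i$, and so is $\hat c_1/\bar c_1-1$. This proves (d).

The same two displays give $\tilde d_i\omega_i=\{1+O(\tau)\}d_i(\bm\iota^\top\mathbf G_0^{-1}\bm\iota)^{1/2}$. The periods outside $I$ contribute $O(\tau)$ to $T^{-1}\sum_t\g_t\g_t^\top/v_t^2$, and $\mathbf J^{-1}\bm\iota=\bm\iota+o(1)$. Hence $\nu_i'=\{1+o(1)\}\nu_i$.

Since $|h_t|\le C/\tau$, we have $|u_{it}|\le CM/(\tau\sqrt n)\le C\tau/\sqrt\ell$. Let $\bar h_t=\bar{\bm c}^\top\bar\g_t/\bar\rho_t$, so that $\av{\bar h_t^2}=\bar c_1+O(N^{-c})$. By \eqref{pert} and \eqref{L2},
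\begin{equation}\label{yy}
\av{\E\{y_{it}-\bar h_t\psi(\bar w_{it})\}^2}\le N^{-c},\qquad \av{\bar h_t^2\,\E\{\psi(\bar w_{it})-\bar w_{it}\}^2}\le C/M^2\le C\tau^4 .
\end{equation}
By \eqref{rad} and $|\bar h_t|\le C\|\g_t\|/v_t$,
\[
\av{\bar h_t^2\,\cov(\bar w_{it},\bar w_{jt})}=s_is_jR_{ij}\av{\bar h_t^2v_t^2/\bar\rho_t^2}=s_is_jR_{ij}\bar c_1/\sigma^2+O(\tau^2).
\]
With \eqref{scale} and \eqref{yy}, this proves (b).

For (c), note that $\bar h_t\psi(\bar w_{it})$ is a $C|\bar h_t|$-Lipschitz function of $X_{it}$. Replacing one argument of $\dep$ changes its value by at most the $L^2$ distance of the replacement times the standard deviation of the other argument. So the first bound in \eqref{yy} and the Cauchy--Schwarz inequality give $\sum_t\dep(u_{it},u_{jt})\le C\dep(X_{i1},X_{j1})+N^{-c}$. Now apply Lemma \ref{ldep}.

\medskip
Step 4. It remains to bound $b_i$. Its first term is $O(\tau\sqrt\ell)$ by \eqref{W2}. For any real $w,\bar w$ we have $(|w|-M)_+\le C\bar w^4/M^3+(w-\bar w)^2/M$. So the effect of clipping is
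\[
\sqrt n\,\av{\E|y_{it}-h_tw_{it}|}\le\frac{C\sqrt T}{\tau M}(M^{-2}+N^{-c})\le C\tau\sqrt\ell .
\]
Put $a_t=\bar{\bm c}^\top\hat\g_t/\rho_t^2$ and $X'_{it}=X_{it}-\bm\phi_i^\top\bm\zeta_t$. The definition of $\bar{\bm c}$ gives $\av{\E(a_t\hat\g_t)}=\bm\iota$, so the pilot error cancels:
\[
s_i\delta_{i1}+\av{\E(h_tw_{it})}=s_i\av{v_t\E(a_tX'_{it})}.
\]
We must show that the right side is $O(\tau\sqrt{\ell/T})$.

Consider the first case of \eqref{W3}. As $\E X'_{it}=0$, we may subtract $\bar a_t=\bar{\bm c}^\top\bar\g_t/\bar\rho_t^2$ from $a_t$. On $\{|\xi_t|\le1/2\}$ we have $\rho_t^2\ge cv_t^2$, and so $v_t|a_t-\bar a_t|\le C(\|\bm\zeta_t\|+|\xi_t|\,\|\g_t\|/v_t)$. The complement has probability at most $C\chi_N$, and $|a_t-\bar a_t|\le C\tau^{-2}$ always. H\"older's inequality gives
\[
v_t|\E(a_tX'_{it})|\le C(1+\|\g_t\|/v_t)\chi_N^{1/2}+Cv_t\tau^{-2}\chi_N^{3/4}.
\]
The average is $O(\chi_N^{1/2})=O(\tau\sqrt{\ell/T})$.

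In the second case $\bm\zeta_t=\mathbf 0$. Regard $a_t$ and $\rho_t$ as functions of $\bm X_t$. By symmetry, $2\E(a_tX_{it})=\E[\{a_t(\bm X_t)-a_t(-\bm X_t)\}X_{it}]$. Moreover
\[
\rho_t^2(\bm X_t)-\rho_t^2(-\bm X_t)=-\frac{4v_t}N\sum_js_j^2(\bm\delta_j^\top\bar\g_t)X_{jt}
\]
has $L^2$ norm at most $Cv_t\|\bar\g_t\|\chi_N^{1/2}\max_j\|\bm\delta_j\|$. Since $\rho_t\ge\tau\|\bar\g_t\|$, we get $v_t|\E(a_tX_{it})|\le Cv_t^2\tau^{-4}\chi_N^{1/2}\max_j\|\bm\delta_j\|$. By Lemma \ref{lpilot}, the average is at most $N^{-c}\sqrt{\ell/T}$. \hfill$\Box$

\subsection{Proof of Lemma \ref{ltail}}
This is Cram\'er's change of measure; see \cite{fgl} for expansions of the same type. Let $\Lambda_i(\lambda)=\log\E e^{\lambda Z_i}$. For $0\le\lambda\le6\sqrt\ell$, exponential tilting multiplies the law of each $u_{it}$ by a density $1+O(\tau)$. So $\Lambda_i''(\lambda)=1+O(\tau)$.

For $0\le y\le5\sqrt\ell$, the equation $\Lambda_i'(\lambda)=y$ therefore has a solution $\lambda=\lambda_i(y)=\{1+O(\tau)\}y$. The function $\Lambda_i^*(y)=\lambda y-\Lambda_i(\lambda)$ has derivative $\lambda_i(y)$. Put $\mathcal M(z)=e^{z^2/2}\bP(z)$. The Berry--Esseen theorem under the tilted law gives
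\[
\P(Z_i\ge y)=e^{-\Lambda_i^*(y)}\,\E_\lambda\{e^{-\lambda(Z_i-y)}\I(Z_i\ge y)\}=e^{-\Lambda_i^*(y)}\big[\mathcal M\{\lambda\Lambda_i''(\lambda)^{1/2}\}+O(\tau/\sqrt\ell)\big],
\]
because the integrand has total variation at most $2$. Now $\mathcal M(z)$ decreases, $z\mathcal M(z)$ increases, and $\mathcal M(z)\asymp1/(1+z)$. So the bracket is $\{1+O(\tau)\}\mathcal M(y)$.

With $\Psi_i^0(y)=y^2/2-\Lambda_i^*(y)$, we obtain
\begin{equation}\label{tail}
\P(Z_i\ge y)=\bP(y)\exp\{\Psi_i^0(y)+O(\tau)\},\qquad \Psi_i^0(0)=0,\qquad |(\Psi_i^0)'(y)|\le C\tau y_+ .
\end{equation}
For $y<0$ this holds with $\Psi_i^0=0$, by the Berry--Esseen theorem under the original law. Finally take $\Psi_i(y)=\Psi_i^0(y-b_i)+\log\bP(y-b_i)-\log\bP(y)$. The stated bounds follow from $|b_i|\le C\tau\sqrt\ell$, $\hz(y)\le y_++1$ and $0<\hz'<1$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lcount}}
As in \cite{liushao}, we use second moments on a grid. Their joint tail approximations are not available in our range, so we bound covariances directly.

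Let $\mathcal S$ be the group of funds considered, $\bar\mu=\mu_j$ and $w=\bar\mu+\kappa+|\cH|$. By Lemma \ref{ltail}, a shift of $x$ by $1/\ell$ changes $\bar\mu(x)$ and $w(x)$ by $o\{w(x)\}$. So by Lemma \ref{lrep}(d) it suffices to treat
\[
\widetilde\cN(x)=\sum_{i\in\mathcal S}\I(Z_i\ge y_i),\qquad y_i=x-\nu_i'-b_i,\qquad -1\le x\le2\sqrt\ell+1 .
\]
Fix a small $\epsilon>0$. Choose a decreasing grid on this interval along which $w$ grows by factors in $[1+\epsilon,1+2\epsilon]$, except that the last factor may be smaller. It has $O(\ell/\epsilon)$ points, since $1\le w\le3N$. By monotonicity, it is enough to prove that $|\widetilde\cN-\bar\mu|\le C\epsilon w$ on the grid, with probability tending to one. Fix a grid point, and put $P_i=\P(Z_i\ge y_i)$.

\medskip
Step 1. We smooth the indicators. Choose smooth $F^\pm$ with
\[
\I(z\ge\epsilon)\le F^-(z)\le\I(z\ge0)\le F^+(z)\le\I(z\ge-\epsilon).
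\]
If $-1/\epsilon\le y_i\le3\sqrt\ell$, set $\lambda_i=\lambda_i(y_i\vee1)$ and $F_i^\pm=F^\pm\{\lambda_i(Z_i-y_i)\}$. If $y_i<-1/\epsilon$, set $F_i^+=1$, and define $F_i^-$ with $-1/\epsilon$ in place of $y_i$. If $y_i>3\sqrt\ell$, set $F_i^\pm=0$.

Outside the single event $\{\max_iZ_i\ge3\sqrt\ell\}$, which has probability at most $N^{-3}$, we have $\sum_iF_i^-\le\widetilde\cN\le\sum_iF_i^+$. By \eqref{tail}, both sums have means within $C\epsilon w$ of $\bar\mu$. It remains to bound their variances. We drop the sign, ignore the constant $F_i$, and let $C$ depend on $\epsilon$. The proof of Lemma \ref{ltail} gives
\begin{equation}\label{mgf}
\E e^{\lambda_i(Z_i-y_i)}\le C\lambda_iP_i,\qquad P_i\le Ce^{-\lambda_i^2/4},\qquad \E F_i\le CP_i,
\end{equation}
where $y_i$ denotes the threshold used in $F_i$.

\medskip
Step 2. We bound the covariances. The function $e^{-z}F(z)$ is a Schwartz function. So $F(z)=\int\varphi(s)e^{(1+\mathrm is)z}\,ds$ with $\int(1+|s|)|\varphi(s)|\,ds<\infty$. For real $s,s'$, put
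\[
A_t=e^{(1+\mathrm is)\lambda_iu_{it}},\quad A_t'=e^{(1+\mathrm is')\lambda_ju_{jt}},\quad B_t=\E|A_t|\,\E|A_t'|\ge1,\quad D_t=\lambda_i\lambda_j\dep(u_{it},u_{jt}).
\]
As $\lambda_i|u_{it}|=O(\tau)$, $A_t$ is a $2(1+|s|)\lambda_i$-Lipschitz function of $u_{it}$, and $|A_t|$ is a $2\lambda_i$-Lipschitz one. The same holds for $A_t'$. Hence
\[
|\E(A_tA_t')|\le B_t(1+4D_t),\qquad |\E(A_tA_t')-\E A_t\,\E A_t'|\le16(1+|s|)(1+|s'|)D_t .
\]
Telescoping the products gives
\[
\Big|\prod_t\E(A_tA_t')-\prod_t\E A_t\,\E A_t'\Big|\le16(1+|s|)(1+|s'|)\Big(\sum_tD_t\Big)e^{4\sum_tD_t}\prod_tB_t .
\]
Multiply by $e^{-\lambda_iy_i-\lambda_jy_j}|\varphi(s)\varphi(s')|$ and integrate. Using \eqref{mgf}, Lemma \ref{lrep}(c), $ze^{4z}\le e^{5z}-1$ and $\lambda_i\lambda_j\le C\ell$, we find
\begin{equation}\label{covb}
|\cov(F_i,F_j)|\le CP_iP_j\big\{\lambda_i\lambda_j\big(e^{5\lambda_i\lambda_j\vartheta_{ij}}-1\big)+\ell^{-2}\big\}.
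\end{equation}

Step 3. Assume (A4)(a). If $\vartheta_{ij}\le1/160$, then \eqref{mgf} gives $(\lambda_i\lambda_j)^2e^{5\lambda_i\lambda_j\vartheta_{ij}}\le C(P_iP_j)^{-1/8}$. So the right side of \eqref{covb} is at most $C\vartheta_{ij}(P_iP_j)^{7/8}+C\ell^{-2}P_iP_j$. For the other pairs, the Cauchy--Schwarz inequality gives $|\cov(F_i,F_j)|\le C\vartheta_{ij}^4(P_iP_j)^{1/2}$.

By Lemma \ref{lrep}(c), $\sum_{i,j}\vartheta_{ij}^4(P_iP_j)^{1/2}\le C\|\R\|\bar\mu$. By H\"older's inequality,
\[
\sum_{i,j}\vartheta_{ij}(P_iP_j)^{7/8}\le\Big\{\sum_{i,j}\vartheta_{ij}^4(P_iP_j)^{1/2}\Big\}^{1/4}\Big(\sum_{i,j}P_iP_j\Big)^{3/4}\le C\|\R\|^{1/4}\bar\mu^{7/4}.
\]
Thus $\var(\sum_iF_i)/w^2\le C\{(\|\R\|/w)^{1/4}+\ell^{-2}\}$. Since $w\ge|\cH|$ and $w$ grows geometrically, the sum of these bounds over the grid is $O\{(\|\R\|/|\cH|)^{1/4}+\ell^{-1}\}=o(1)$. Chebyshev's inequality completes this case.

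\medskip
Step 4. Assume (A4)(b), and let $\mathcal S$ be the unskilled funds. The diagonal terms contribute at most $C\bar\mu$ to the variance. By \eqref{covb}, the pairs with $\vartheta_{ij}\le\ell^{-4}$ contribute at most $C\ell^{-2}\bar\mu^2$.

There are at most $CN^{1+\eta}\ell^{16}$ other pairs. For these, $y_i,y_j\ge x-C\tau\sqrt\ell$ and $\var(Z_i+Z_j)\le2(1+\varrho)+o(1)$. Bernstein's inequality gives
\[
\cov(F_i,F_j)\le\P(Z_i+Z_j\ge2x-C\tau\sqrt\ell)\le N^{o(1)}e^{-x^2/(1+\varrho)}.
\]
Also $w^2\ge N^{-o(1)}\max(N^2e^{-x^2},1)$. The ratio of $e^{-x^2/(1+\varrho)}$ to this maximum is largest at $x^2=2\ell$. So these pairs contribute at most $N^{\eta-(1-\varrho)/(1+\varrho)+o(1)}w^2\le N^{-c}w^2$. Therefore $\var(\sum_iF_i)/w^2\le C(1/w+\ell^{-2}+N^{-c})$, whose sum over the grid again tends to zero. \hfill$\Box$

\subsection{Proof of Lemma \ref{ldep}}
We omit the index $t$. The first two bounds follow by expanding fourth moments. On the sphere one has $\E X_i^4\le3$ and $\var(\bm V^\top\mathbf S\bm V)\le2\tr(\mathbf S^2)$.

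For the third bound, first let the coordinates be independent. We use a resampling interpolation as in \cite{chatterjee}. Put $a_l=A_{il}$, $a_l'=A_{jl}$ and $o_{ij}=\sum_l(a_la_l')^2$. Average two $1$-Lipschitz functions over windows of half-width $h$, which changes their covariance by at most $2h$. The resulting $F,G$ have derivatives that are bounded by $1$ and $(1/h)$-Lipschitz.

Let $\bm V^{(s)}$ be obtained from $\bm V$ by resampling each coordinate independently with probability $s$, and put $X_j^{(s)}=\sum_la_l'V_l^{(s)}$. Let $x_l,y_l$ be $X_i,X_j^{(s)}$ with their $l$th terms removed. Differentiating $\E\{F(X_i)G(X_j^{(s)})\}$ in $s$ gives
\[
\cov\{F(X_i),G(X_j)\}=\int_0^1\sum_l\E\big[\cov\{F(x_l+a_lV_l),G(y_l+a_l'V_l)\mid x_l,y_l\}\big]\,ds .
\]
By Taylor's formula, the inner covariance is
\[
a_la_l'F'(x_l)G'(y_l)+O\{h^{-1}|a_la_l'|(|a_l|+|a_l'|)\}.
\]
Replacing $(x_l,y_l)$ by $(X_i,X_j^{(s)})$ adds an expected error of the same order. Summing over $l$ gives $\dep(X_i,X_j)\le|R_{ij}|+Ch^{-1}o_{ij}^{1/2}+2h$ for all $h>0$. Hence $\dep(X_i,X_j)\le|R_{ij}|+Co_{ij}^{1/4}$. Finally,
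\[
\sum_jR_{ij}^4\le(\R^2)_{ii}\le\|\R\|,\qquad \sum_jo_{ij}=\sum_lA_{il}^2(\mathbf A^\top\mathbf A)_{ll}\le\|\R\|.
\]

In the spherical case write $\bm V=\sqrt N\,U(\bm V')$ with $\bm V'$ standard normal. Then $\E\{X_i-(\mathbf A\bm V')_i\}^2\le C/N$. So each $\dep(X_i,X_j)$ exceeds its Gaussian value by at most $C/\sqrt N$, and the bound persists. \hfill$\Box$

\subsection{Proof of Lemma \ref{lpilot}}
We have $k\asymp\tau T/\ell\ge\tau^{-7}$. Call a block regular if, with averages over that block,
\[
\lambda_{\min}(\av{U(\bar\g_t)U(\bar\g_t)^\top})\ge c,\qquad \av{v_t^2+\|\bar\g_t\|^2/v_t^2}\le C .
\]
By (A1), \eqref{W2} and Markov's inequality, at least nine tenths of the blocks are regular on a likely event. Condition on all $(v_t,\g_t)$ and on the periods in $I_0$. Fix a fund $i$ and a regular block; the bounds below are uniform in both.

Put $z_t=v_t\|\bm\zeta_t\|$. By \eqref{W3}, either $z_t=0$ or $\E\sum_tz_t^2\le Ck\chi_N\le C\tau^3$. So $\sum_tz_t^2=o_p(1)$. The regression error divided by $d_i$ is $\varepsilon_t'=v_t(X_{it}-\bm\phi_i^\top\bm\zeta_t)/\|\hat\g_t\|$. With $\varepsilon_t^\circ=v_tX_{it}/\|\bar\g_t\|$,
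\[
\|U(\hat\g_t)-U(\bar\g_t)\|\le2z_t,\qquad |\varepsilon_t'-\varepsilon_t^\circ|\le Cz_t(1+|\varepsilon_t^\circ|).
\]
Also $\E\av{(\varepsilon_t^\circ)^2}\le C$ and $\E\|\av{U(\bar\g_t)\varepsilon_t^\circ}\|^2\le C/k$. So the Gram matrix of the $U(\hat\g_t)$ has smallest eigenvalue at least $c-o_p(1)$, and the Cauchy--Schwarz inequality gives $\av{U(\hat\g_t)\varepsilon_t'}=O_p(k^{-1/2})$. The block estimate of $\bm\theta_i$ thus has error $O_p(d_ik^{-1/2})$, and its mean squared residual is $d_i^2\{\av{(\varepsilon_t^\circ)^2}+o_p(1)\}$.

For a lower bound, $\av{(\varepsilon_t^\circ)^2}\ge\av{X_{it}^2/(1+\|\bar\g_t\|^2/v_t^2)}$. The right side has mean at least $1/(1+C)$ by Jensen's inequality, and variance $O(1/k)$.

For suitable constants, therefore, a regular block has probability at least $0.9$ of giving both an error at most $Cd_i/\sqrt k$ and a mean squared residual in $[cd_i^2,Cd_i^2]$. The blocks are independent, and the expected number of such successes is at least $0.81B$. By Hoeffding's inequality, more than half of the blocks succeed, except with probability $\exp\{-2(0.31)^2B\}\le N^{-2}$. The medians then obey the same bounds up to a constant. A union bound over $i$ finishes the proof. \hfill$\Box$

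\begin{thebibliography}{99}
\bibitem[Arias-Castro and Chen(2017)]{acc} Arias-Castro, E. and Chen, S. (2017). Distribution-free multiple testing. \emph{Electronic Journal of Statistics} 11, 1983--2001.
\bibitem[Barras et al.(2010)]{barras} Barras, L., Scaillet, O. and Wermers, R. (2010). False discoveries in mutual fund performance: Measuring luck in estimated alphas. \emph{Journal of Finance} 65, 179--216.
\bibitem[Benjamini and Hochberg(1995)]{bh} Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: A practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society, Series B} 57, 289--300.
\bibitem[Chatterjee(2008)]{chatterjee} Chatterjee, S. (2008). A new method of normal approximation. \emph{Annals of Probability} 36, 1584--1610.
\bibitem[Devroye et al.(2016)]{devroye} Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Annals of Statistics} 44, 2695--2725.
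\bibitem[Efron(2004)]{efron} Efron, B. (2004). Large-scale simultaneous hypothesis testing: The choice of a null hypothesis. \emph{Journal of the American Statistical Association} 99, 96--104.
\bibitem[Ellis et al.(2020)]{ellis} Ellis, J. L., Pecanka, J. and Goeman, J. J. (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. \emph{Biostatistics} 21, e65--e79.
\bibitem[Fan et al.(2007)]{fhy} Fan, J., Hall, P. and Yao, Q. (2007). To how many simultaneous hypothesis tests can normal, Student's $t$ or bootstrap calibration be applied? \emph{Journal of the American Statistical Association} 102, 1282--1288.
\bibitem[Fan and Liao(2022)]{fanliao} Fan, J. and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{Journal of the American Statistical Association} 117, 909--924.
\bibitem[Fan et al.(2012)]{fgl} Fan, X., Grama, I. and Liu, Q. (2012). Sharp large deviation results for sums of independent random variables. arXiv:1206.2592.
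\bibitem[Feng et al.(2021)]{flm} Feng, L., Liu, B. and Ma, Y. (2021). An inverse norm sign test of location parameter for high-dimensional data. \emph{Journal of Business \& Economic Statistics} 39, 807--815.
\bibitem[Giglio et al.(2021)]{giglio} Giglio, S., Liao, Y. and Xiu, D. (2021). Thousands of alpha tests. \emph{Review of Financial Studies} 34, 3456--3496.
\bibitem[Lan and Du(2019)]{lan} Lan, W. and Du, L. (2019). A factor-adjusted multiple testing procedure with application to mutual fund selection. \emph{Journal of Business \& Economic Statistics} 37, 147--157.
\bibitem[Liu and Shao(2014)]{liushao} Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. \emph{Annals of Statistics} 42, 2003--2025.
\bibitem[Nemirovsky and Yudin(1983)]{ny} Nemirovsky, A. S. and Yudin, D. B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
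\bibitem[Wang et al.(2024)]{wang} Wang, H., Feng, L., Zhao, P. and Wang, Z. (2024). Robust mutual fund selection with false discovery rate control. arXiv:2411.14016.
\bibitem[Weissman(1978)]{weissman} Weissman, I. (1978). Estimation of parameters and large quantiles based on the $k$ largest observations. \emph{Journal of the American Statistical Association} 73, 812--815.
\bibitem[Zhao et al.(2026)]{zsf} Zhao, P., Sun, Q. and Feng, L. (2026). Optimal radial weighting for robust mutual fund selection. arXiv:2611.11762.
\bibitem[Zhao et al.(2019)]{zss} Zhao, Q., Small, D. S. and Su, W. (2019). Multiple testing when many $p$-values are uniformly conservative, with application to testing qualitative interaction in educational interventions. \emph{Journal of the American Statistical Association} 114, 1291--1304.
\end{thebibliography}

\end{document}
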